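# The Minimax Rate of Average-Reward Off-Policy Policy Evaluation with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the reward rate of a policy can be estimated from $n$ off-policy samples with $K$ linear features. Existing methods first learn either the differential value function or the density ratio, and each of these tasks needs order $K$ samples. We show that the reward rate is easier than both, and we determine its difficulty. We assume bounded solutions of the linear value and ratio equations and a fourth-moment condition, but no mixing rate, stability, conditioning or Bellman completeness. For every $n$, the minimax error is then of order
$$\frac{\log\big(1+\sqrt{K/n}\big)}{\log K}.$$
When $n$ is a power of $K$ below one, we find the limiting error exactly. It is a step function of the exponent: just beyond $K^{2t/(2t+1)}$ samples, the best estimator is exactly as accurate as $t$ noise-free gradient steps. We also give a one-pass algorithm with $\mathcal O(K)$ cost per step that is consistent with $o(K)$ samples.

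## 1 Introduction

Policy evaluation in an average-reward Markov decision process (MDP) involves two objects of very different size. The *reward rate* is one number, whereas the *differential value function* has an entry for every state-action pair. With on-policy data, the former is obtained by averaging rewards, and the latter is not needed. With off-policy data and $K$ features, existing methods reach the reward rate through a $K$-dimensional intermediate object.

Density-ratio-based methods learn the ratio between the stationary and the sampling distribution (Liu et al., 2018; Zhang et al., 2020). Value-based methods learn the differential value function and must cope with the deadly triad. Zhang, Wan, Sutton and Whiteson (2021) gave the first convergent value-based methods, Diff-GQ1 and Diff-GQ2, and asked how the two families compare.

Behind that comparison lies a more basic question. How many samples does the reward rate itself require, and must either object be learned? Known bounds do not answer it. They depend on the smallest singular value of the TD matrix, through a constant or a burn-in, or they become vacuous when $n<K$ (Zhang et al., 2021; Perdomo et al., 2023; Amortila et al., 2026). Without a discount factor, that singular value can be arbitrarily small even on-policy.

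*We determine the minimax error for the reward rate up to constant factors at every sample size* (Theorems 2 and 3). A small constant error $\epsilon$ requires $K^{1-\Theta(\epsilon)}$ samples. An error $\epsilon\ll1/\log K$ requires $\Theta\big(K/(\epsilon\log K)^2\big)$ samples. The reward rate can therefore be estimated when no algorithm can find even the direction of the value weights or the ratio weights. On the other hand, no uniform bound is dimension-free, however large $n$ is.

*For $n=K^{\gamma}$ with $\gamma<1$, we determine the limiting error including its constant* (Theorem 4). It equals $1$ below $K^{2/3}$ samples, $1/3$ between $K^{2/3}$ and $K^{4/5}$, $1/5$ between $K^{4/5}$ and $K^{6/7}$, and so on. The theorem gives the corresponding values for every condition number.

Finally, a small change to Diff-GQ2 attains error $\mathcal O\big(\sqrt{K/(n\log K)}\big)$ in one pass with $\mathcal O(K)$ memory (Theorem 1).

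## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[u;v]$ for stacked vectors. For a weight vector $w$, we put $\bar w\doteq[1;w]$. The letters $c$ and $C$ denote positive absolute constants.

We adopt the setting of Zhang et al. (2021), except that rewards may be random. A target policy $\pi$ in a finite MDP has state-action transition matrix $P_\pi$, expected reward vector $r$, reward rate $r_\pi$ and differential value function $q_\pi$, so that $q_\pi=r-r_\pi\mathbf 1+P_\pi q_\pi$. The feature matrix $X$ has $K\ge2$ columns.

A transition is generated by drawing a state-action pair from an unknown distribution $d_\mu$, then a reward and a next state from the MDP, and then a next action from $\pi$. The learner observes $(x,R,x')$, namely the two feature vectors and the reward. We put $\Delta\doteq x'-x$.

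**Assumption 2.1.** $P_\pi$ has a single recurrent class, $d_\mu$ is positive, and $[\mathbf 1,X]$ has full column rank.

The learner receives $2n$ independent transitions. As in Diff-GQ2, we group them into $n$ pairs. Let $(x_k,R_k,x_k')$ be the first transition of pair $k$, and let $\tilde x_k$ be the starting feature vector of the second. Define
$$Z_k\doteq\begin{bmatrix}1\\x_k-\tilde x_k\end{bmatrix}\begin{bmatrix}R_k\\\Delta_k\end{bmatrix}^\top,\qquad M\doteq\mathbb E[Z_k]=\begin{bmatrix}r_\mu&g^\top\\b&A\end{bmatrix}.$$
Thus $r_\mu=\mathbb E[R]$, $g=\mathbb E[\Delta]$, $b=\operatorname{Cov}(x,R)$ and $A=\operatorname{Cov}(x,\Delta)$. The two families of methods correspond to the two equations
$$Aw+b=\mathbf 0,\qquad A^\top\nu+g=\mathbf 0.\tag{1}$$
The first defines the TD fixed points. The second says that $\tau\doteq1+\nu^\top(x-\mathbb Ex)$ satisfies $\mathbb E[\tau\Delta]=\mathbf 0$, as the density ratio does.

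**Assumption 2.2.** $\|A\|\le1$, and (1) has solutions $w_*$ and $\nu_*$ with $\|w_*\|\le1$ and $\|\nu_*\|\le1$.

The matrix $A$ may be singular or unstable, and the true density ratio need not be linear. The norm of $\nu_*$ is an average-reward counterpart of the feature-dynamics coverage of Amortila et al. (2026).

All solutions of (1) give the same number
$$r_{\rm TD}\doteq r_\mu+g^\top w_*=r_\mu+\nu_*^\top b=r_\mu-\nu_*^\top Aw_*.$$
With $\tau$ built from $\nu_*$, we have $r_{\rm TD}=\mathbb E[\tau(R+\Delta^\top w)]$ for every $w$. Hence
$$|r_{\rm TD}-r_\pi|\le\|\tau\|_{L^2(d_\mu)}\inf_w\|(P_\pi-I)(Xw-q_\pi)\|_{L^2(d_\mu)}.$$
In particular, $r_{\rm TD}=r_\pi$ if the problem is *realizable*, meaning that $q_\pi-Xw$ is constant for some $w$. Our upper bounds are stated for $r_{\rm TD}$ and do not need realizability. Our lower bounds use only realizable problems.

**Assumption 2.3.** For some $\sigma\ge1$ and every matrix $Q$, $\operatorname{Var}\langle Q,Z_k\rangle\le\sigma^2\|Q\|_F^2$.

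This holds with $\sigma$ independent of $K$ when $(x,R,x')$ is a bounded affine image of independent standardized variables with bounded fourth moments. That is the usual model of dense high-dimensional features.

The unit bounds in Assumption 2.2 are a normalization. Suppose instead that $\|A\|\le L$, $\|w_*\|\le B$ and $\|\nu_*\|\le W$, with $L,B,W\ge1$. Our estimators and their proofs then apply to the matrices $L^{-1}\operatorname{diag}(W^{-1},I)Z_k\operatorname{diag}(B^{-1},I)$, and the upper bounds are multiplied by $LBW$.

For $\lambda\in[0,1)$, let $\mathcal P_\lambda$ be the set of realizable problems that satisfy Assumptions 2.1–2.3 and whose matrix $A$ has all singular values in $[\lambda,1]$. The minimax error is
$$\mathcal R_\lambda(n,K)\doteq\inf_{\hat r}\sup_{\mathcal P_\lambda}\big(\mathbb E(\hat r-r_\pi)^2\big)^{1/2},$$
where $\hat r$ is any function of the $2n$ observed triples. The case $\lambda=0$ imposes no conditioning.

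## 3 Learning Weights versus Learning the Reward Rate

A simple example separates the two tasks. For brevity it has a continuous state space.

**Example 1** (An easy reward rate with unlearnable weights). Let $z\in\mathbb R^K$ be a unit vector and $\theta=\pm1$. Sample the state $x\sim\mathcal N(\mathbf 0,I)$. Given $x$, draw $R\sim\mathcal N(z^\top x,1)$ and $x'\sim\mathcal N(\theta z,I)$ independently. Then $A=-I$, $w_*=z$, $\nu_*=\theta z$ and $r_\pi=g^\top b=\theta$. Multiplying independent empirical estimates of $g$ and $b$ gives an unbiased estimate with variance $\mathcal O(1/n+K/n^2)$.

Now fix $\theta$ and let $z$ be uniform on the sphere. One transition has KL divergence $1$ from the model with $z=\mathbf 0$, so the data carry at most $2n$ nats about $z$. Also, $\mathbb E\exp(K(v^\top z)^2/4)\le\sqrt2$ for every fixed unit vector $v$. The Donsker–Varadhan inequality therefore gives
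$$\mathbb E(\hat z^\top z)^2\le(8n+2)/K$$
for every unit-vector estimate $\hat z$. For $\sqrt K\ll n\ll K$, the reward rate is learnable, while every estimate of $w_*$ or $\nu_*$ is nearly orthogonal to the truth.

This is the familiar behavior of quadratic functionals (Dicker, 2014), and it relies on knowing $A$. In general, $r_{\rm TD}$ involves inverting an unknown, nonsymmetric and possibly singular matrix. The next two sections deal with this.

## 4 One-Pass Differential Gradient $Q$ Evaluation

The number $r_{\rm TD}$ is the saddle value of the bilinear function $\bar\nu^\top M\bar w$. Starting from $w_1=\nu_1=\mathbf 0$, we run stochastic descent-ascent on it:
$$\begin{aligned}\delta_k&\doteq R_k+\Delta_k^\top w_k,&\tau_k&\doteq1+(x_k-\tilde x_k)^\top\nu_k,\\ w_{k+1}&\doteq w_k-\alpha\tau_k\Delta_k,&\nu_{k+1}&\doteq\nu_k+\alpha\delta_k(x_k-\tilde x_k).\end{aligned}\tag{2}$$
Unlike Diff-GQ2, this recursion has no quadratic term that damps $\nu$. It offers a value-based estimate $\hat r^{\,\rm v}\doteq\frac1n\sum_k\delta_k$ and a ratio-based estimate $\hat r^{\,\rm r}\doteq\frac1n\sum_k\tau_kR_k$.

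The important choice is the stepsize. We take it so large that our bound on $\mathbb E\|w_k\|^2$ grows to order $\sqrt K$, although $\|w_*\|\le1$.

**Theorem 1.** *Let Assumptions 2.2 and 2.3 hold, and let $\alpha^2=\log K/(10\sigma^2Kn)$. Then both $\hat r=\hat r^{\,\rm v}$ and $\hat r=\hat r^{\,\rm r}$ satisfy*
$$\big(\mathbb E(\hat r-r_{\rm TD})^2\big)^{1/2}\le16\sigma\sqrt{\frac K{n\log K}}.$$

The proof is in Section A.1. The noise in the weights is spread over all directions, whereas the error in the reward rate depends on only one of them.

## 5 Jackknifed Differential Gradient $Q$ Evaluation

To reach the optimal rate, we start from a noise-free method. After $t$ gradient steps on $\|Aw+b\|^2$ from $\mathbf 0$, with any fixed stepsizes and momenta, the iterate has the form $w=-A^\top p(AA^\top)b$ with $\deg p<t$. Put $m\doteq2t+1$ and $\varphi(y)\doteq y-y^3p(y^2)$. As $p$ varies, $\varphi$ ranges over the odd polynomials of degree at most $m$ with $\varphi'(0)=1$. We call these *admissible*.

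The resulting estimate of the reward rate is
$$f_\varphi(M)\doteq r_\mu-g^\top A^\top p(AA^\top)b,$$
a polynomial of degree at most $m$ in the entries of $M$. By (1) and the singular value decomposition,
$$|f_\varphi(M)-r_{\rm TD}|=\big|\nu_*^\top\big(A-AA^\top p(AA^\top)A\big)w_*\big|\le\max_y|\varphi(y)|,\tag{3}$$
where $y$ ranges over the singular values of $A$.

Substituting the empirical mean for $M$ can cause a large bias, which we remove exactly. Split the pairs into $m$ folds of size $\lfloor n/m\rfloor$. For a nonempty set $I$ of folds, let $\widehat M_I$ be the mean of $Z_k$ over their union. Our estimator is
$$\hat r\doteq\frac1{m!}\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}\,|I|^m\,f_\varphi(\widehat M_I).\tag{4}$$
Its default parameters are as follows. Define
$$\rho\doteq\sigma\sqrt{\frac{2e(K+1)}n},\qquad m_*\doteq\frac{\log(K+1)}{4\log(1+8\rho)}.$$
Let $m$ be the largest odd integer not exceeding $\max(1,m_*)$, and use the rescaled Chebyshev polynomial
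$$\varphi(y)\doteq\tfrac2m\sin\big(m\arcsin\tfrac y2\big).\tag{5}$$

**Theorem 2.** *Under Assumptions 2.2 and 2.3, for every $n\ge1$, the estimator (4) with these parameters satisfies*
$$\big(\mathbb E(\hat r-r_{\rm TD})^2\big)^{1/2}\le C\sigma\,\frac{\log(1+\sqrt{K/n})}{\log K}.$$

Section A.2 contains the full proof.

*Proof (sketch).* The estimator is unbiased for $f_\varphi(M)$, which is within $2/m$ of $r_{\rm TD}$. Its variance is at most that of $f_\varphi$ under a *complex* Gaussian perturbation of $M$ with spectral norm of order $\rho$. Cauchy's estimate bounds this variance by $1/K$ times the squared growth of $f_\varphi$ on a spectral-norm ball. The growth is at most $\frac Cm(1+8\rho)^{2m}$, so the degree can be raised to $m_*$. ∎

Evaluating (4) takes $\mathcal O(2^mmnK)$ operations. This is $\mathcal O(nK^{1.1})$ for $n\le K$, and polynomial for $n=\mathcal O(K)$. For much larger $n$ it is not polynomial. In that range, (2) is within a factor $\mathcal O(\sqrt{\log K})$ of the same bound.

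**Value-based versus ratio-based.** We have $f_\varphi(M)=f_\varphi(M^\top)$, and transposition exchanges the two equations in (1). Running the gradient steps on the ratio equation therefore gives the same estimator. Zhang et al. (2021) conjectured that value-based methods benefit from a more flexible learning target. The next section shows that (4) is optimal, so no such advantage appears in the minimax error over our class.

## 6 Optimality

**Theorem 3.** *There are absolute constants $c$ and $K_0$ such that, for all $\sigma\ge13$, $K\ge K_0$ and $n\ge1$,*
$$\mathcal R_0(n,K)\ge c\,\frac{\log(1+\sqrt{K/n})}{\log K}.$$

Together, Theorems 2 and 3 determine the minimax rate for each fixed $\sigma\ge13$. The full proof is in Sections A.3 and A.4.

*Proof (sketch).* We hide in $M$ a path through $2m$ unknown directions that connects the reward to the drift $g$. The sign of the reward rate is the sign of the last link. We choose the prior on the directions to cancel the normalizing constant of the likelihood, so the marginal likelihood becomes a Gaussian integral. The sign enters this integral only through walks that cross the whole path. Their contribution decays geometrically in $m$. ∎

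**The exact error in the sublinear regime.** For odd $m=2t+1$, let
$$\mathcal E_m(\lambda)\doteq\min_{\varphi\text{ admissible}}\ \max_{\lambda\le y\le1}|\varphi(y)|.$$
This is the worst-case residual $\|Aw+b\|$ of the best $t$-step noise-free method of Section 5. Bernstein's inequality $|\varphi'(0)|\le m\max_{[-1,1]}|\varphi|$ and the choice $\varphi(y)=\frac1m\sin(m\arcsin y)$ give $\mathcal E_m(0)=1/m$. For $\lambda>0$, the usual Chebyshev iteration gives $\mathcal E_m(\lambda)\le2\big(\frac{1-\lambda}{1+\lambda}\big)^t$.

**Theorem 4.** *Fix $\sigma\ge13$, $\lambda\in[0,1)$ and an odd integer $m\ge1$. If $K\to\infty$ and*
$$\frac{\log n}{\log K}\to\gamma\in\Big(1-\frac1m,\ 1-\frac1{m+2}\Big),$$
*then $\mathcal R_\lambda(n,K)\to\mathcal E_m(\lambda)$. The limit is attained by (4) with the minimizing $\varphi$.*

The proof is in Section A.5. Thus the exponent of the sample size acts as a budget of exact gradient steps, and no estimator does better than spending that budget optimally. The next example shows that the limitation is not caused by instability or by a poor density ratio.

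**Example 2** (A benign hard problem). Let $K=(m+1)d$, $\beta=(m+1)^{-1/2}$ and $\theta=\pm1$. Take orthogonal $d\times d$ matrices $O_0,\dots,O_m$ and a unit vector $z_0$, and put $z_{i+1}=O_iz_i$. The state $x=(x^1,\dots,x^{m+1})$ is sampled from $\mathcal N(\mathbf 0,I)$, and
$$R=\beta z_1^\top x^1,\qquad x'^{\,i}=O_i^\top x^{i+1}\ \ (i\le m),\qquad x'^{\,m+1}\sim\mathcal N(\theta\beta z_{m+1},I).$$
Then $q_\pi(x)=\beta\sum_iz_i^\top x^i$ up to a constant, $\|w_*\|=\|\nu_*\|=1$, $\|A\|\le2$ and $r_\pi=\theta/(m+1)$.

The chain is exactly stationary after $m+1$ steps, and the density ratio has second moment $e$. Affine functions are closed under the Bellman operator, and every eigenvalue of $A$ is $-1$. Nevertheless, in the regime of Theorem 4, every estimator has worst-case error at least $1/(m+1)-o(1)$ on this family (Section A.5). The rescaled estimator (4) achieves $2/m+o(1)$.

## 7 Related Work and Discussion

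Finite-sample theory for linear off-policy evaluation has mostly treated discounted or finite-horizon problems. Duan and Wang (2020) assume Bellman completeness, and Perdomo et al. (2023) characterize when least-squares methods succeed. Li and Jiang (2026) give dimension-free leading terms for finite horizons.

Amortila et al. (2026) obtain a dimension-free leading term after a burn-in that depends on the dimension and on the smallest singular value of the TD matrix. They also give a $\sqrt{K/n}$ bound in terms of empirical coverage. Their normalization differs from ours. In our setting, Theorem 3 shows that a factor $\sqrt K/\log K$ is unavoidable in any bound that is uniform over the conditioning.

The closest statistical work is Kong and Valiant (2018). They estimate the explained variance of a linear regression with unknown covariance from $K^{1-\Theta(\sqrt\epsilon)}$ samples, and prove a corresponding lower bound. Kong et al. (2020) apply this approach to contextual bandits. We take from them the idea of estimating a matrix polynomial without bias. Their variance bound has a factor $m^{\mathcal O(m)}$ at degree $m$. Lemma 1 avoids this loss, which is what gives a sharp rate at all sample sizes.

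Polynomial approximation in functional estimation goes back to Lepski et al. (1999), and Ma et al. (2022) use it for off-policy evaluation in bandits. Higher-order bias removal is developed by Robins et al. (2008) and Koltchinskii and Zhilova (2021). Keeping the spectrum strictly inside the Chebyshev interval, as in (5), also yields logarithmic gains in spectrum estimation (Bakshi et al., 2026).

Several other ingredients are known. The bilinear objective in Section 4, and the agreement of linear value-based and ratio-based solutions, appear in Uehara et al. (2020) and Yang et al. (2020). The residual $1/(2t+1)$ is classical (Nemirovsky, 1992). Section A.5 uses a persymmetric Jacobi matrix (de Boor and Golub, 1978), and its chain of rotations resembles the forrelation problem (Aaronson and Ambainis, 2015). Making the state space so large that no state is seen twice is a standard device (Foster et al., 2022).

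## 8 Conclusion

We determined the minimax rate for off-policy estimation of the reward rate with linear features, and its exact limit for polynomially small samples. The reward rate needs fewer samples than either object through which it is usually computed.

Three questions remain open. Assumption 2.3 with constant $\sigma$ excludes sparse features such as whitened one-hot vectors, for which the rate may differ. We have not treated Markovian data. For $n\gg K$, we do not know whether a polynomial-time method can gain the last factor $\sqrt{\log K}$ over Theorem 1.

## A Proofs

We use the following known results.

**(F1)** (Crouzeix and Palencia, 2017.) For a complex square matrix $H$ and a polynomial $q$,
$$\|q(H)\|\le(1+\sqrt2)\max_{\|v\|=1}|q(v^*Hv)|.$$

**(F2)** (Bernstein's lemma.) If $\deg q\le m$ and $|q|\le B$ on $[-2,2]$, then $|q(2\sin(\vartheta+i\eta))|\le Be^{m|\eta|}$ for all real $\vartheta$ and $\eta$.

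**(F3)** (Boucheron et al., 2013.) If $Y$ is Gaussian with covariance $\Sigma$, then $\operatorname{Var}F(Y)\le\|\Sigma\|\,\mathbb E\|\nabla F(Y)\|^2$. If $Y$ is standard Gaussian and $F$ is $L$-Lipschitz, then $\mathbb Ee^{u(F(Y)-\mathbb EF(Y))}\le e^{u^2L^2/2}$.

**(F4)** (Vershynin, 2018.) If $Y\in\mathbb R^{N\times d}$ has independent $\mathcal N(\mathbf 0,\Sigma)$ rows, then
$$\mathbb E\|Y\|\le\|\Sigma\|^{1/2}(\sqrt N+\sqrt d),\qquad \mathbb E\|Y^\top Y-N\Sigma\|\le C\|\Sigma\|(\sqrt{Nd}+d).$$
If $\Pi$ projects onto a uniformly random subspace of $\mathbb R^d$ of dimension $N\le d/4$, and $z$ is a unit vector, then $\mathbb E\|\Pi z\|^2=N/d$ and $\Pr(\|\Pi z\|^2>1/2)\le2e^{-cd}$.

### A.1 Proof of Theorem 1

Let $E_k\doteq Z_k-M$ and $u_k\doteq[w_k-w_*;\nu_k-\nu_*]$. Note that $Z_k\bar w_k=\delta_k[1;x_k-\tilde x_k]$ and $Z_k^\top\bar\nu_k=\tau_k[R_k;\Delta_k]$. By (1), recursion (2) reads
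$$u_{k+1}=(I+\alpha J)u_k+\alpha\xi_k,\qquad J\doteq\begin{bmatrix}0&-A^\top\\A&0\end{bmatrix},$$
where $\xi_k$ is a martingale difference.

For a unit vector $v=[v_1;v_2]$, we have $v^\top\xi_k=\langle Q,E_k\rangle$ with $Q=[0;v_2]\bar w_k^\top-\bar\nu_k[0;v_1]^\top$. Moreover,
$$\|Q\|_F^2\le\|\bar w_k\|^2+\|\bar\nu_k\|^2\le2(3+\|u_k\|^2).$$
With $V_k\doteq3+\mathbb E\|u_k\|^2$, Assumption 2.3 gives $\mathbb E(v^\top\xi_k)^2\le2\sigma^2V_k$. Summing over a basis gives $\mathbb E\|\xi_k\|^2\le4K\sigma^2V_k$.

Since $J$ is skew-symmetric, $\|I+\alpha J\|^2\le1+\alpha^2$. Hence $V_{k+1}\le(1+5K\sigma^2\alpha^2)V_k$. As $V_1\le5$, our stepsize gives
$$V_k\le5\sqrt K\quad(k\le n+1),\qquad(1+\alpha^2)^n\le1.05.$$

Next, $\bar\nu_*^\top M=[r_{\rm TD},\mathbf 0^\top]$, so $\bar\nu_*^\top M\bar w_k=r_{\rm TD}$. Also, $\bar\nu_*^\top Z_k\bar w_k=\delta_k+\nu_*^\top(\nu_{k+1}-\nu_k)/\alpha$. Summing over $k$,
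$$\hat r^{\,\rm v}-r_{\rm TD}=\frac1n\sum_{k=1}^n\bar\nu_*^\top E_k\bar w_k-\frac{\nu_*^\top\nu_{n+1}}{\alpha n}.$$
The first term is a martingale average with second moment at most $20\sigma^2\sqrt K/n$. For the second, put $v\doteq[\mathbf 0;\nu_*]$. Then
$$\nu_*^\top\nu_{n+1}=\|\nu_*\|^2+v^\top(I+\alpha J)^nu_1+\alpha\sum_kv^\top(I+\alpha J)^{n-k}\xi_k.$$
The deterministic part is at most $2.5$ in absolute value. The random part has variance at most $11\alpha^2n\sigma^2\sqrt K$. The root mean square error is therefore at most
$$\frac{2.5}{\alpha n}+\frac{8\sigma K^{1/4}}{\sqrt n}\le16\sigma\sqrt{\frac K{n\log K}},$$
where we used $\log K\le\sqrt K$.

The proof for $\hat r^{\,\rm r}$ is the same, starting from $M\bar w_*=[r_{\rm TD};\mathbf 0]$ and $\bar\nu_k^\top Z_k\bar w_*=\tau_kR_k-w_*^\top(w_{k+1}-w_k)/\alpha$. ∎

### A.2 Proof of Theorem 2

Write $f\doteq f_\varphi$. Extend it as a polynomial to complex matrices, so that transposes are not conjugated. Define
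$$\Psi(u)\doteq\sup\{|f(M+E)-r_{\rm TD}|:E\text{ complex},\ \|E\|\le u\}.$$
Let $G$ be a $(K+1)\times(K+1)$ matrix of independent circular complex Gaussians with $\mathbb E|G_{ij}|^2=1$. Put $s\doteq\rho/\sqrt{K+1}$, so that $s^2=2e\sigma^2/n$.

**Lemma 1.** *For any admissible $\varphi$ and $m\le n$, the estimator (4) satisfies $\mathbb E\hat r=f(M)$ and*
$$\operatorname{Var}\hat r\le\frac{\mathbb E\,\Psi(\rho+s\|G\|)^2}{K+1}.$$

*Proof.* Expand $f(M+E)=\sum_{j=0}^mf_j(E,\dots,E)$ with symmetric $j$-linear forms $f_j$. Let $|f_j|^2$ be the sum of the squared entries of the tensor $f_j$. Let $E_i$ be the mean of fold $i$ minus $M$.

The polynomial $F(a,E)\doteq\sum_ja^{m-j}f_j(E,\dots,E)$ is homogeneous of degree $m$, and $|I|^mf(\widehat M_I)=F(|I|,\sum_{i\in I}E_i)$. Thus (4) is the polarization formula for the symmetric $m$-linear form of $F$, evaluated at $(1,E_1),\dots,(1,E_m)$. That is,
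$$\hat r=\sum_{j=0}^m\binom mj^{-1}\sum_{|I|=j}f_j(E_i:i\in I).$$

The $E_i$ are independent and centered. Hence $\mathbb E\hat r=f(M)$, and the terms are uncorrelated. Each $E_i$ has covariance operator at most $2m\sigma^2/n$ times the identity. Taking tensor products,
$$\mathbb Ef_j(E_i:i\in I)^2\le(2m\sigma^2/n)^j|f_j|^2.$$
Also, $j!\binom mj\ge(m!)^{j/m}\ge(m/e)^j$. Therefore
$$\operatorname{Var}\hat r\le\sum_{j\ge1}j!\,s^{2j}|f_j|^2\le\sum_{j\ge1}j\cdot j!\,s^{2j}|f_j|^2=s^2\,\mathbb E\|\nabla f(M+sG)\|_F^2.$$
The equality is Wick's formula, applied to each partial derivative. Homogeneous polynomials in $G$ of different degrees are orthogonal, and a symmetric $l$-linear form $T$ has $\mathbb E|T(G,\dots,G)|^2=l!\,|T|^2$.

A direction of Frobenius norm one has spectral norm at most one. Cauchy's estimate on a circle of radius $\rho$ in that direction gives $\|\nabla f(M+sG)\|_F\le\Psi(\rho+s\|G\|)/\rho$. Finally, $s^2/\rho^2=1/(K+1)$. ∎

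**Lemma 2.** *For the polynomial (5), $\Psi(u)\le\frac8m(1+2u)^{2m}$.*

*Proof.* For $m=1$ we have $\Psi(u)\le1+u$, so assume $m\ge3$. Let $h(y)\doteq(y-\varphi(y))/y^2=y\,p(y^2)$. For $y=2\sin\vartheta$,
$$0\le y\,h(y)=1-\frac{\sin m\vartheta}{m\sin\vartheta}=\frac2m\sum_{|k|\le(m-1)/2}\sin^2k\vartheta\le\min\Big(2,\frac{m|y|}4\Big),$$
because $\sin^2k\vartheta\le|k||\sin\vartheta|$. On $[-2,2]$, the polynomials $\varphi$, $yh$ and $h$ are thus bounded by $2/m$, $2$ and $m/4$.

Let $M'=M+E$ have blocks $r',g',b',A'$, with $\|E\|\le u$, and put
$$H\doteq\begin{bmatrix}0&A'\\A'^\top&0\end{bmatrix}.$$
This matrix is within $u$ of a real symmetric matrix of norm at most one. Its numerical range therefore lies within $u$ of $[-1,1]$. For $|a|\le1/2$,
$$|\sin(\vartheta+i\eta)-a|^2=(1-a^2)\sinh^2\eta+(\sin\vartheta-a\cosh\eta)^2\ge\tfrac34\sinh^2\eta.$$
So a point $2\sin(\vartheta+i\eta)$ within $u$ of $[-1,1]$ has $e^{|\eta|}\le1+2\sinh|\eta|\le1+2u$. By (F1) and (F2), the three bounds above hold for $\varphi(H)$, $Hh(H)$ and $h(H)$ after multiplication by $(1+\sqrt2)(1+2u)^m$.

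We have $f(M')=r'-[\mathbf 0;g']^\top h(H)[b';\mathbf 0]$. By (1),
$$[\mathbf 0;g']=\epsilon_1-H[\nu_*;\mathbf 0],\qquad[b';\mathbf 0]=\epsilon_2-H[\mathbf 0;w_*],$$
where $\|\epsilon_1\|\le\|E^\top\bar\nu_*\|\le\sqrt2u$ and $\|\epsilon_2\|\le\|E\bar w_*\|\le\sqrt2u$. Expand the product, using $H^\top=H$ and $H^2h(H)=H-\varphi(H)$. Since $|r'-\nu_*^\top A'w_*-r_{\rm TD}|\le2u$, we obtain
$$\Psi(u)\le2u+\frac{1+\sqrt2}m(1+2u)^m\Big(2+4\sqrt2\,mu+\frac{m^2u^2}2\Big).$$
Now $(1+2u)^m\ge1+2mu+m^2u^2$. Hence the last bracket is at most $2\sqrt2(1+2u)^m$, and $2u\le(1+2u)^m/m$. The claim follows. ∎

*Proof of Theorem 2.* By concavity,
$$\log(1+\sqrt{K/n})\ge\frac{\log(1+\sqrt K)}{\sqrt n}\ge\frac{\log(K+1)}{2\sqrt n}.\tag{6}$$
Hence $m_*\le\sqrt n/2$, and $m\le n$. If $m_*<1$, then $\hat r$ is the average reward, and its error is at most $1+\sigma/\sqrt n$.

Suppose $m_*\ge1$. Then $m\ge m_*/3$ and $\ell\doteq m\log(1+8\rho)\le\frac14\log(K+1)$. By (F4), $\mathbb E\|G\|\le3\sqrt{K+1}$. By (F3), the variable $Y\doteq(\|G\|-\mathbb E\|G\|)/\sqrt{K+1}$ satisfies $\mathbb Ee^{uY}\le e^{u^2/(4(K+1))}$. Moreover,
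$$1+2\rho+2s\|G\|\le(1+8\rho)\exp\frac{2\rho Y}{1+8\rho},\qquad\frac{8m\rho}{1+8\rho}\le\ell.$$
Lemmas 1 and 2 give
$$\operatorname{Var}\hat r\le\frac{64}{m^2(K+1)}\exp\Big(4\ell+\frac{\ell^2}{4(K+1)}\Big)\le\frac{65}{m^2}.$$
By (3), the bias is at most $2/m$, so the error is at most $9/m$.

In both cases the error is at most $27/m_*+\sigma/\sqrt n$. The theorem follows from (6) and $\log(1+8\rho)\le23\sigma\log(1+\sqrt{K/n})$. ∎

### A.3 From Gaussian Models to Finite MDPs

A *Gaussian model* is a nondegenerate Gaussian law of $(x,R,\Delta)$ such that:

- $\mathbb Ex=\mathbf 0$, $\mathbb ER=0$, and the joint covariance is at most $5I$;
- $\|A\|<1$, and (1) has solutions with $\|w_*\|<1$ and $\|\nu_*\|<1$.

We set $x'=x+\Delta$. From now on, $N\doteq2n$.

**Lemma 3.** *Let $\sigma\ge13$. The mean square error of any estimator for $r_{\rm TD}$ under a Gaussian model is at most its worst-case mean square error over $\mathcal P_0$. If the singular values of $A$ lie in $(\lambda,1)$, the same holds with $\mathcal P_\lambda$.*

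*Proof.* Let $y\doteq[1;x-\tilde x]$ and $z\doteq[R;\Delta]$. By (F3),
$$\operatorname{Var}(y^\top Qz)\le10\big(\mathbb E\|Qz\|^2+\mathbb E\|Q^\top y\|^2\big)\le160\|Q\|_F^2.$$
Since $160<13^2$, Assumption 2.3 holds with room to spare.

We first make $A$ nonsingular. Choose $w_*$ and $\nu_*$ of minimum norm. Let $T$ vanish on $(\ker A)^\perp$ and map $\ker A$ bijectively onto $(\operatorname{range}A)^\perp$. Adding $\epsilon T^\top\operatorname{Cov}(x)^{-1}x$ to $\Delta$ replaces $A$ by the nonsingular matrix $A+\epsilon T$. It leaves $b$, $g$, $w_*$, $\nu_*$ and $r_{\rm TD}$ unchanged. As $\epsilon\to0$, the law of the data converges in total variation, and its moments converge.

Now write $z=[0;g]+Fx+\xi$, where $\xi$ is a centered Gaussian independent of $x$. The equation $Aw_*+b=\mathbf 0$ means that $\bar w_*^\top F=\mathbf 0^\top$. Draw independent copies $x^1,\dots,x^L$ and $\xi^1,\dots,\xi^L$, and build an MDP with one action and two layers:

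- First-layer state $i$ has features $x^i$. It picks an index $j$ and a sign uniformly, and sets $[R;\Delta]=[0;g]+Fx^i\pm\xi^j$. It pays $R$ and moves to a second-layer state $(i,j,\pm)$ with features $x^i+\Delta$.
- A second-layer state with features $x$ moves to a uniform first-layer state. It pays $r_{\rm TD}+w_*^\top(x-\frac1L\sum_ix^i)$.

The chain is irreducible, and $\mathbb E[R+w_*^\top\Delta\mid\text{state}]=r_{\rm TD}$ at every state. So the problem is realizable, and its reward rate is the Gaussian model's $r_{\rm TD}$. Let $d_\mu$ put mass $1-1/L$ uniformly on the first layer and $1/L$ uniformly on the second.

As $L\to\infty$, the moments of $(x,R,\Delta)$ up to order four converge in probability to the Gaussian ones. The requirements on $\operatorname{Cov}(x)$, on the singular values of $A$, on $\|A^{-\top}g\|$ and on the covariance of $Z_k$ all hold strictly in the limit. The MDP therefore belongs to the required class with probability tending to one.

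With probability at least $1-(N+N^2)/L$, the $N$ transitions start in the first layer and use distinct indices $i$ and distinct indices $j$. On that event, averaged over the draw of the MDP, they are exactly i.i.d. from the Gaussian law. This proves the claim for the squared loss truncated at any level. Monotone convergence removes the truncation. ∎

Consider two priors on Gaussian models, with $r_{\rm TD}=r_0$ under one and $r_{\rm TD}=-r_0$ under the other. Let $P_+$ and $P_-$ be the laws of the data. Since $(\hat r-r_0)^2+(\hat r+r_0)^2\ge2r_0^2$, Lemma 3 gives
$$\mathcal R^2\ge r_0^2\big(1-\mathrm{TV}(P_+,P_-)\big),\tag{7}$$
where $\mathcal R$ is $\mathcal R_0(n,K)$ or $\mathcal R_\lambda(n,K)$ as in the lemma. Revealing additional variables can only increase the total variation distance.

### A.4 Proof of Theorem 3

Let $\bar N\doteq\max(N,K)$ and $\kappa\doteq\sqrt{\min(1,N/K)}$. For a constant $c_0\le1/40$ chosen below, put
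$$\beta\doteq c_0\sqrt{K/\bar N},\qquad m\doteq1+\Big\lceil\frac{\log K}{\log(400/\kappa)}\Big\rceil,\qquad\eta\doteq\frac1{4\sqrt m}.$$

**The models.** Let $\Omega$ be the set of pairs of $K\times m$ matrices $U=[u_1,\dots,u_m]$ and $V=[v_1,\dots,v_m]$ whose singular values all lie in $[1/2,2]$. In $\mathbb R^{1+K}$, put $\hat v_0\doteq[\eta;\mathbf 0]$ and $\hat v_i\doteq[0;v_i]$. Let $j(i)\in\{0,1\}$ be the parity of $i$, and define
$$B_j\doteq\beta\sum_{i:\,j(i)=j}u_i(\hat v_{i-1}-\hat v_i)^\top,\qquad\|B_j\|\le8\beta\le\tfrac15.$$

For $\theta=\pm1$, one transition is built from three independent parts. For $j=0,1$, the pair $(x^j,z^j)\in\mathbb R^K\times\mathbb R^{1+K}$ has density proportional to
$$\exp\big(-\tfrac12\|x\|^2-\tfrac12\|z\|^2+x^\top B_jz\big).$$
The third part is $\xi\sim\mathcal N(\theta\beta\eta v_m,I)$. We set $x=x^0+x^1$ and $[R;\Delta]=z^0+z^1+[0;\xi]$. The joint covariance is nondegenerate and at most $3.5I$.

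We have $\operatorname{Cov}(x^j,z^j)=\Sigma_jB_j$, where $\Sigma_j\doteq(I-B_jB_j^\top)^{-1}$ satisfies $\|\Sigma_j-I\|\le1/24$. Let $\tilde U$ have columns $\tilde u_i\doteq\Sigma_{j(i)}u_i$. Then $\|\tilde U-U\|\le1/6$, so the singular values of $\tilde U$ are at least $1/3$. Moreover,
$$[b,A]=\beta\sum_{i=1}^m\tilde u_i(\hat v_{i-1}-\hat v_i)^\top,\qquad g=\theta\beta\eta v_m,\qquad\|A\|<\tfrac12.$$

The minimum-norm solutions of $V^\top w_*=\eta\mathbf 1$ and $\tilde U^\top\nu_*=\theta\eta\mathbf 1$ solve (1), the second by telescoping. Their norms are at most $1/2$ and $3/4$. So every $(U,V)\in\Omega$ gives a Gaussian model, with
$$r_{\rm TD}=g^\top w_*=\frac{\theta\beta}{16m}.$$

**The prior.** Reveal all three parts of every transition. Let $S_j\doteq\sum x^jz^{j\top}$ and $\bar\xi\doteq\sum\xi$, where the sums run over the $N$ transitions. Relative to a standard Gaussian, the likelihood is
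$$\exp\big(\langle S_0,B_0\rangle+\langle S_1,B_1\rangle+\theta\beta\eta\,\bar\xi^\top v_m-\psi(U,V)\big),$$
where $\psi$ depends neither on the data nor on $\theta$.

Let $\Gamma$ be the law under which $U$ and $V$ have independent $\mathcal N(0,1/K)$ entries. For both signs, use the prior proportional to $e^{\psi}\mathbb 1_\Omega\,d\Gamma$. It cancels $\psi$ in the marginal likelihood.

Write $S_j=[a_j,T_j]$, where $a_j$ is the first column. Put $\zeta\doteq\sqrt K[u_1;v_1;\dots;u_m;v_m]$, which is standard Gaussian under $\Gamma$. The remaining exponent equals
$$\tfrac12\zeta^\top H\zeta+(\ell_1+\theta\ell_2)^\top\zeta.$$
Here $H$ is a symmetric block matrix supported on the edges of the path $u_1,v_1,u_2,\dots,u_m,v_m$, with
$$H(u_i,v_i)=-\frac\beta KT_{j(i)},\qquad H(u_{i+1},v_i)=\frac\beta KT_{j(i+1)}.$$
The vector $\ell_1$ equals $\beta\eta a_1/\sqrt K$ in block $u_1$, and $\ell_2$ equals $\beta\eta\bar\xi/\sqrt K$ in block $v_m$. Both vanish elsewhere.

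**A typical event.** There is an absolute constant $C_1\ge1$, independent of $c_0$, such that under every model the following event $\mathcal G$ has probability at least $1/2$:
$$\|S_0\|,\ \|S_1\|,\ \|\bar\xi\|\le C_1\sqrt{\bar NK},\qquad\|T_0T_1^\top\|\le C_1^2\kappa\bar NK.$$
The first three bounds follow from (F4) and Markov's inequality, because the means have norm at most $9N\beta\le\sqrt{\bar NK}$. They imply the last bound when $N\ge K$.

For $N<K$, write $T_j=X_j^\top D_j$, where the rows of $X_j$ and $D_j$ are the samples of $x^j$ and of the last $K$ coordinates of $z^j$. Each of these matrices has expected norm at most $C\sqrt K$. Given $D_0$, the $N\times N$ matrix $D_1D_0^\top$ has independent centered Gaussian rows with covariance at most $2\|D_0\|^2I$. Hence $\mathbb E\|D_0D_1^\top\|\le C\sqrt{NK}$. Applying Markov's inequality to each factor of $T_0T_1^\top=X_0^\top(D_0D_1^\top)X_1$ gives the last bound.

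Set $c_0\doteq1/(40C_1)$. On $\mathcal G$, every block of $H$ has norm at most $1/40$, and
$$\|H\|\le\frac1{20},\qquad\|\ell_1\|,\|\ell_2\|\le\frac{\sqrt K}{160},\qquad\|H(u_i,v_i)H(v_i,u_{i+1})\|\le\frac\kappa{40^2}.\tag{8}$$

**The likelihood ratio.** On $\mathcal G$, completing the square shows that the marginal density of the data under sign $\theta$ is a factor independent of $\theta$, multiplied by
$$\exp\big(\theta\,\ell_1^\top(I-H)^{-1}\ell_2\big)\,\Gamma_\theta(\Omega).$$
Here $\Gamma_\theta$ is the law of $(U,V)$ when $\zeta\sim\mathcal N\big((I-H)^{-1}(\ell_1+\theta\ell_2),(I-H)^{-1}\big)$.

We first bound $\Gamma_\theta(\Omega)$. Under $\Gamma_\theta$, the mean of $(U,V)$ has Frobenius norm at most $0.02$, and the covariance lies between $0.95I/K$ and $1.06I/K$. For a fixed unit vector $a\in\mathbb R^m$, (F3) gives $\|(U-\mathbb EU)a\|\in[0.9,1.1]$, except with probability $2e^{-cK}$. The same holds for $V$.

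Take a union bound over a $0.1$-net of the sphere, which has at most $21^m$ points. Outside an event of probability $4\cdot21^me^{-cK}$, all singular values of $U$ and $V$ lie in $[0.75,1.25]$. Since $m\le2+\log K$, we get $\Gamma_\theta(\Omega)\ge1/2$ for $K\ge K_0$.

Next, expand $(I-H)^{-1}=\sum_lH^l$. Its $(u_1,v_m)$ block is a sum over walks from $u_1$ to $v_m$. There are at most $2^l$ such walks of length $l$, and $l\ge2m-1$. For each $i<m$, the first arrival at $u_{i+1}$ occurs through the two steps $u_i\to v_i\to u_{i+1}$. These $m-1$ pairs of steps are disjoint. By (8),
$$2|\ell_1^\top(I-H)^{-1}\ell_2|\le K\kappa^{m-1}\sum_{l\ge2m-1}20^{-l}\le K(\kappa/400)^{m-1}\le1.$$

The two marginal densities are thus within a factor $2e$ of each other on $\mathcal G$. Hence $1-\mathrm{TV}(P_+,P_-)\ge1/(4e)$, and (7) gives $\mathcal R_0(n,K)\ge c\beta/m$.

Finally, $\kappa\ge K^{-1/2}$ implies $m\le C\log K/\log(400/\kappa)$. Therefore
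$$\frac\beta m\ge\frac c{\log K}\begin{cases}\sqrt{K/N},&N\ge K,\\ \log\big(400\sqrt{K/N}\big),&N<K.\end{cases}$$
In both cases this is at least a constant times $\log(1+\sqrt{K/n})/\log K$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Use (4) with the minimizing $\varphi$. By (3), the bias is at most $\mathcal E_m(\lambda)$. Since $\|g\|,\|b\|,\|A\|\le1$, we have $\Psi(u)\le C_\varphi(1+u)^m$, with $C_\varphi$ independent of $K$. Lemma 1 and (F3) bound the variance by $\mathcal O\big((1+K/n)^m/K\big)$. This tends to zero because $m(1-\gamma)<1$.

For the lower bound, we first show that a chain of rotations hides a sign. Let $O_0,\dots,O_m$ be independent Haar orthogonal $d\times d$ matrices. Fix a unit vector $z_0$, and put $z_{i+1}\doteq O_iz_i$. For $\beta\in(0,1]$, a *chain sample* consists of
$$(\xi_i,O_i\xi_i)\ \text{ with }\xi_i\sim\mathcal N(\mathbf 0,I)\quad(0\le i\le m),\qquad\xi_{m+1}\sim\mathcal N(\theta\beta z_{m+1},I).$$
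The $\xi_i$ are independent given the matrices, and all samples share the same matrices.

**Lemma 4.** *For $N\le d/4$, the laws $P_\pm$ of $N$ chain samples under $\theta=\pm1$ satisfy*
$$\mathrm{TV}(P_+,P_-)^2\le N(2N/d)^{m+1}+CNe^{-cd}.$$

*Proof.* Let $\mathcal D$ denote all the pairs $(\xi_i,O_i\xi_i)$. Let $\Pi_i$ project onto the span of the $N$ samples of $\xi_i$. Given $\mathcal D$, the $O_i$ are independent. Each is known on the range of $\Pi_i$ and is a uniform isometry between the orthogonal complements.

We may therefore generate $(\mathcal D,z_{m+1})$ through
$$z_{i+1}=O_i\Pi_iz_i+\sqrt{1-\|\Pi_iz_i\|^2}\;\zeta_i,$$
where, given $\mathcal D$, the $\zeta_i$ are independent uniform unit vectors orthogonal to the range of $O_i\Pi_i$. Run the same recursion with the same $\zeta_i$ from $z_0'=-z_0$. Then $(\mathcal D,z_{m+1}')$ has the law of $(\mathcal D,-z_{m+1})$, so this couples the two signs.

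Let $h_i\doteq z_i-z_i'$. Then
$$\|h_{i+1}\|^2=\|\Pi_ih_i\|^2+\Big(\sqrt{1-\|\Pi_iz_i\|^2}-\sqrt{1-\|\Pi_iz_i'\|^2}\Big)^2.$$
The last term is at most one. It is at most $\|\Pi_ih_i\|^2$ when both squared projections are at most $1/2$, because $u\mapsto\sqrt{1-u^2}$ is 1-Lipschitz on $[0,1/\sqrt2]$.

The projection $\Pi_i$ is uniform and independent of $(z_i,z_i')$. By (F4),
$$\mathbb E\|h_{i+1}\|^2\le(2N/d)\,\mathbb E\|h_i\|^2+4e^{-cd}.$$
Hence $\mathbb E\|h_{m+1}\|^2\le4(2N/d)^{m+1}+8e^{-cd}$. Given the coupling, the two laws of the $N$ samples of $\xi_{m+1}$ are within $\sqrt N\|h_{m+1}\|/2$ in total variation. Taking expectations proves the lemma. ∎

With $d\doteq\lfloor K/(m+1)\rfloor$, the bound tends to zero when $\gamma<1-1/(m+2)$. It remains to build from a chain sample a Gaussian model whose reward rate is nearly $\pm\mathcal E_m(\lambda)$.

**An extremal tridiagonal matrix.** Fix $\lambda<\lambda'<\lambda''<1$. Let $\varphi$ be the admissible polynomial with the smallest maximum modulus on $[\lambda',\lambda'']$, and call this maximum $\mathcal E'$. As the interval exhausts $(\lambda,1)$, the minimizers stay bounded, and every limit point is admissible. Hence $\mathcal E'\to\mathcal E_m(\lambda)$.

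The functions $y^3,y^5,\dots,y^m$ form a Haar system on $[\lambda',\lambda'']$. By the alternation theorem, $\varphi$ takes the values $\pm\mathcal E'$ with alternating signs at $(m+1)/2$ points. Adding their negatives gives symmetric points $y_1<\dots<y_{m+1}$ on which $\varphi$ alternates.

Let $\chi(y)\doteq\prod_j(y-y_j)$, and let $p$ be the probability vector with $p_j\propto1/|\chi'(y_j)|$. The signs $\varsigma_j\doteq\operatorname{sign}\chi'(y_j)$ also alternate. By Lagrange interpolation,
$$\sum_jp_j\varsigma_j\,q(y_j)=0\qquad\text{whenever }\deg q<m.\tag{9}$$

Let $J$ be the matrix of multiplication by $y$ in the orthonormal polynomial basis of $L^2(p)$. It is symmetric and tridiagonal, with eigenvalues $y_j$. Its diagonal vanishes because $p$ is symmetric. Call its off-diagonal entries $a_1,\dots,a_m\in(0,1)$.

The first basis function is $1$, and by (9) the last is $\pm\varsigma$. With $e_i$ the standard basis vectors and $\Lambda\doteq\sum_jp_j/y_j^2\ge1$, it follows that
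$$\|J^{-1}e_1\|^2=\|J^{-1}e_{m+1}\|^2=\Lambda,\qquad|e_{m+1}^\top J^{-1}e_1|=\Big|\sum_j\frac{p_j\varsigma_j}{y_j}\Big|=\mathcal E'\Lambda.\tag{10}$$
For the last equality, note that $1/y-\varphi(y)/y^2$ is a polynomial of degree less than $m$. By (9), we may replace $1/y_j$ by $\varphi(y_j)/y_j^2$. The product $\varsigma_j\varphi(y_j)$ is constant in $j$, with modulus $\mathcal E'$.

**The models.** Fix $\beta_0\in(0,1)$, and let $\beta\doteq\beta_0/\sqrt\Lambda$ and $a_{m+1}\doteq1$. From a chain sample, form
$$R\doteq\beta z_0^\top\xi_0,\qquad Y_i\doteq O_{i-1}\xi_{i-1}+a_i\xi_i\quad(1\le i\le m+1).$$
Let $\omega$ and $\omega'$ be independent standard Gaussian vectors that fill the dimension up to $K$, and set
$$x\doteq[Y_1;Y_3;\dots;Y_m;\omega],\qquad\Delta\doteq[Y_2;Y_4;\dots;Y_{m+1};\lambda'\omega+\omega'].$$
Given the rotations, this law is a nondegenerate Gaussian with covariance at most $5I$.

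We have $\operatorname{Cov}(Y_{i+1},Y_i)=a_iO_i$, and nonadjacent blocks are uncorrelated. Rotate block $i$ by $(O_{i-1}\cdots O_0)^\top$. Apart from the padding, whose singular values equal $\lambda'$, we obtain
$$\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}\cong J\otimes I_d,\qquad[b;\mathbf 0]\cong\beta\,e_1\otimes z_0,\qquad[\mathbf 0;g]\cong\theta\beta\,e_{m+1}\otimes z_0.$$
The singular values of $A$ therefore lie in $[\lambda',\lambda'']$. By (10), $\|w_*\|=\|\nu_*\|=\beta_0$ and $r_{\rm TD}=\pm\theta\beta_0^2\mathcal E'$, where the sign $\pm$ depends only on $J$.

Lemma 4 and (7) give $\liminf\mathcal R_\lambda(n,K)\ge\beta_0^2\mathcal E'$. Letting $\beta_0\to1$, $\lambda'\to\lambda$ and $\lambda''\to1$ completes the proof. ∎

**The lower bound in Example 2.** A transition of that example is the following function of a chain sample:
$$x^{i+1}=O_i\xi_i,\qquad x'^{\,i}=\xi_i,\qquad R=\beta z_0^\top\xi_0.$$
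Its reward rate is $\theta/(m+1)$. Lemma 4 and the two-point inequality behind (7) give the stated bound.
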